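# Tuning Monotone Generalized Frequent Directions: A Tight Hardness Gap and Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized Frequent Directions (GFD), proposed by Liao [1], sketches an $n\times d$ matrix with $\ell$ rows and shrinks each singular value with its own weight. Tuned weights beat plain Frequent Directions (FD) in experiments, and [1] asks how to select them efficiently. We show that this is intractable in the worst case. Our results concern nondecreasing weights, shrinkage by the smallest squared singular value, and exact arithmetic.

FD guarantees covariance error $1/\ell$ and projection error $1+k/(\ell-k)$. For every fixed $k$, with $\ell$ part of the input, we prove that it is NP-hard to find weights that improve either $1/\ell$ or $k/(\ell-k)$ by a constant factor. This holds even when some weights have covariance error at most $2/d$ and give an optimal projection.

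We then show that a stream can make the sketch run piecewise linear programs on its own weights. If entries may have polynomially many bits, this gives NP-hardness already for $\ell=10$ and $k=1$, for a single tunable weight and for sigmoid weights. Finally, for $\ell\ge10$, $d\ge30\ell$ and long streams, competing with the best real weights requires $\Omega(n)$ training matrices. This is tight for fixed $\ell$ and $d$.

**Keywords:** Frequent Directions, Frequent Items, Parameter Selection, Hardness of Approximation, Sample Complexity

## 1. INTRODUCTION

A matrix that is too large to store is often replaced by a sketch built in one pass over its rows. Let $A$ be the $n\times d$ input and $B$ the $\ell\times d$ sketch. There are two standard measures of quality:

1. **Covariance error:** $\mathrm{cov}=\|A^TA-B^TB\|_2/\|A\|_F^2$.
2. **Projection error:** $\mathrm{proj}_k=\|A-\pi_{B_k}(A)\|_F^2/\|A-A_k\|_F^2$. Here $A_k$ is a best rank $k$ approximation of $A$, and $\pi_{B_k}$ projects onto the span of the top $k$ rows of $B$.

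Frequent Directions [2, 3, 5] guarantees, for every $A$ and every $k<\ell$,

$$\mathrm{cov}\le \frac1\ell,\qquad \mathrm{proj}_k\le 1+\frac{k}{\ell-k}.\tag{1}$$

In practice one does better by shrinking the large singular values less [4]. Liao [1] turned this idea into a space of algorithms indexed by a weight vector, and found good vectors by grid search. That report leaves efficient parameter selection open, suggesting online validation, evolutionary search and gradient methods. **If excellent weights exist, can we find weights that are even slightly better than (1)?**

For $d\ge30\ell$, call a run of the algorithm

- **good** if $\mathrm{cov}\le 2/d$ and $\mathrm{proj}_k=1$;
- **bad** if $\mathrm{cov}\ge\left(1-\frac{6\ell}{d}\right)\frac1\ell$ and $\mathrm{proj}_k\ge1+\left(1-\frac{6\ell}{d}\right)\frac{k}{\ell-k}$.

When $d\gg\ell$, a bad run essentially meets both bounds in (1). We take $k=1$ unless stated otherwise.

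### 1.1 Summary of the contributions

All results are for Algorithm 1 below, with nondecreasing weights.

1. **A tight hardness gap (Theorem 1).** For fixed $k$ and growing $\ell$, it is NP-hard to tell whether some weights are good or all weights are bad. The entries are polynomially bounded integers, and the good weights need only logarithmic precision.
2. **Programmable errors (Theorem 2).** On a set of weights of inverse polynomial width, a stream can make success depend on any bounded program built from additions and absolute values.
3. **Hardness at fixed size (Theorem 3).** With entries of polynomial bit length, tuning is NP-hard for every fixed $\ell\ge10$ and $d\ge30\ell$. This covers a one-parameter family and sigmoid weights.
4. **Sample complexity (Theorem 4).** For $\ell\ge10$, $d\ge30\ell$ and $n\ge C\ell d$, learning real weights takes $\Omega(n)$ training matrices, even if the learner may also adapt its weights online. For fixed $\ell$, $d$ and accuracy, $O(n)$ matrices suffice.

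### 1.2 Why tuning is hard

The proofs follow this line of reasoning:

- A direction at the top of the sketch with weight zero loses nothing.
- A direction outside the sketch can be discarded every time it returns, even if it carries almost $1/\ell$ of the stream.
- Thus one early eviction can decide the final error.
- Before that eviction, the stream can write functions of the weights into the singular values.
- The eviction then tests whether the weights solve a problem of our choice.

### 1.3 Background: learned sketches

Learning the parameters of an algorithm from sample inputs was formalized in [7]. Indyk, Vakilian and Yuan [8] learn the entries of a linear sketch, and [9, 10] bound the sample complexity of doing so. Learning-augmented FD [11] uses predictions of the important directions. We know of no earlier hardness or sample complexity result for the shrinkage weights.

Several of our tools are borrowed. Lemma 3 develops the example of [3], in which incremental SVD keeps discarding a recurring direction. Theorem 1 uses the hardness of satisfying many linear inequalities at once [12], through a reduction that we give in full. Extracting digits by iteration is familiar from neural networks [13, 14]. The upper bound in Theorem 4 follows the method of [16].

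## 2. THE ALGORITHM AND ITS WEIGHTS

### 2.1 The algorithm

Let $W_\ell=\{w:0\le w_1\le\dots\le w_\ell=1\}$. The following is GFD with the choice $H(w,S)=\sigma_\ell^2$ of [1], written in terms of $C=B^TB$.

**Algorithm 1** (GFD with weights $w\in W_\ell$). Start with $C=0$. For each row $a$:

1. Write $C+aa^T=\sum_{j=1}^{\ell}\lambda_jv_jv_j^T$, with orthonormal $v_j$ and $\lambda_1\ge\dots\ge\lambda_\ell\ge0$.
2. Set $\delta=\lambda_\ell$ and $C=\sum_j(\lambda_j-w_j\delta)v_jv_j^T$.

The rows of $B$ are $\sqrt{\lambda_j-w_j\delta}\,v_j^T$. Ties are resolved by taking the lexicographically largest eigenvectors, so diagonal matrices get coordinate eigenvectors.

An **online policy** chooses a new $w\in W_\ell$ at every step, as a function of the rows seen so far.

### 2.2 Previous algorithms as special cases

1. FD as analysed in [3, 5] has $w=(1,\dots,1)$.
2. The $\alpha$-FD rules of [4] have $w=(0,\dots,0,1,\dots,1)$. There are only $\ell$ of them, so they are easy to tune.
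3. Two neighbouring $\alpha$-FD rules are joined by the segment
$$S_\ell=\{(0,\dots,0,\theta,1,1,1):0\le\theta\le1\}.$$
4. The sigmoid weights of [1] are $w_j=1/(1+e^{\omega(\tau-j)})$. We use them for $j<\ell$ and put $w_\ell=1$, so that a row is always freed.

Call a family $\mathcal W\subseteq W_\ell$ **rich** if its closure contains $S_\ell$. Both $S_\ell$ and $W_\ell$ are rich. So is the sigmoid family: take $\tau=\ell-3+\omega^{-1}\ln\frac{1-\theta}{\theta}$ and let $\omega\to\infty$.

**Comments:** A faster variant reads a fixed number $b$ of rows per SVD, and uses $\delta=\lambda_\ell$ with weight 1 from position $\ell$ on, truncating at zero. Repeating every row $b$ times makes it reproduce Algorithm 1 up to scale. Our lower bounds therefore hold for it too, with $n$ counting SVDs.

## 3. ANALYSES

### 3.1 Notations

In all our constructions each row is a multiple of a coordinate vector. Then $C$ stays diagonal, and GFD becomes a weighted form of Frequent Items [6].

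- An **item** is a coordinate. Its **value** is its diagonal entry in $C$. We use one letter for an item and its value.
- The **mass** of a row is its squared norm. The **total** of an item is the sum of the masses of its rows.
- Let $m=\ell-1$. Once $m$ different items have appeared, we regard exactly $m$ items as **stored**. They include all items of positive value.
- A row for a stored item is a **top-up**. It increases that value and has $\delta=0$.
- A row for any other item brings in a **newcomer**. The $\ell$ items are ranked by decreasing value, and $\delta$ is the lowest value. The item in position $j$ loses $w_j\delta$, and the last item is **evicted**.

The evicted item loses $\delta$, so the sum of all the $\delta$ is at most the mass of the stream. Both errors are unchanged when $A$ is scaled.

### 3.2 Three Lemmas for Turning an Eviction into an Error Gap

**Lemma 1 Motivation:** We must control the sketch under weights that we did not choose. Monotonicity provides this control.

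**Lemma 1:** Let $Y$ be a stored item that receives no rows during some period. Suppose that $X>Y$ at some moment of the period, possibly just before a shrinking step. Then, for as long as $Y$ remains stored in that period, $X$ remains stored and $X-Y$ does not decrease. If $m$ different items exceed $Y$ during the period, then $Y$ is evicted. This also holds for online policies.

**Proof:** The item $X$ is ranked before $Y$. So it is not last, and its weight is at most that of $Y$. For the second claim, $m+1$ items would otherwise be stored. □

**Lemma 2 Motivation:** Next we convert the rank of an item into its survival. A **flush of length $s$**, where $1\le s<m$, consists of one row for each of $s$ unused items. Their common mass is the least perfect square exceeding the mass of the stream so far. Call the $m$ items stored before the flush **old**.

**Lemma 2:**

(a) At most $m-s$ old items survive the flush. An old item that has $m-s$ old items strictly above it does not survive. This also holds for online policies.

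(b) If $s$ old items each lie at least 2 below the old item $U$, then $U$ survives with value at least 2.

**Proof:** Every newcomer arrives strictly above every old item. By Lemma 1, if an old item survives, then so do all $s$ newcomers and all old items strictly above it. This gives (a).

For (b), fewer than $s$ evictions precede any step of the flush. So one of the $s$ given items is still stored, and it is still at least 2 below $U$. Hence $\delta\le U-2$ at every step. □

**Lemma 3 Motivation:** Finally we convert survival into a good run, and eviction into a bad run.

**Lemma 3:** Let $2k\le\ell$ and $d\ge30\ell$. Take a stream with integer entries and mass $M$ that uses at most $2\ell$ items. Choose $k$ of these items as **targets**. Put $h=\lceil\sqrt{\max(M,d)}\rceil$ and $H=h^2$. One can append at most $\ell d$ rows so that:

(a) If no target is stored before the appended rows, the run is bad. This also holds for online policies.

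(b) If every target is stored with value at least 2, and $w_k\le1/(\ell dH)$, the run is good.

After scaling, all entries are integers bounded by a polynomial in $M$ and $d$.

**Proof:** Let $D=d-2\ell\ge d/2$, and take $D$ unused **noise** items. Append $D$ periods of $\ell$ rows. The first $k$ rows of each period go to the targets, always in the same order. The other rows go to the noise items in cyclic order.

The $t$-th appended row has entry $h+t/(3h\ell D)$. The masses thus increase strictly and lie in $(H,H+1)$. Multiplying the whole matrix by $3h\ell D$ makes it integral. We analyse it before this scaling.

Every target has total at least $DH$. Every other item has total at most $\max\{H,(\ell-k)(H+1)\}\le\ell H$. Since $H\ge D$,

$$\ell DH\le\|A\|_F^2\le\ell H(D+2)\le \ell dH.\tag{2}$$

Any $\ell$ consecutive appended rows go to different items. Suppose an item is a newcomer at one of its appended rows. The next $m$ rows have larger masses, so by Lemma 1 it is evicted before its next row. It is therefore a newcomer every time, and its value stays below $H+1$. This applies to every noise item.

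In case (a) it applies to the targets too. Therefore

$$\mathrm{cov}\ge\frac{DH-(H+1)}{\ell H(D+2)}\ge\frac{D-2}{D+2}\cdot\frac1\ell .$$

The last $\ell-k\ge k$ rows put noise items strictly above any target that is still stored. So the row space of $B_k$ is spanned by at most $k$ items that are not targets. It captures mass at most $k\ell H$, whereas the targets have mass at least $kDH$. By (2) and $\ell\le2(\ell-k)$,

$$\mathrm{proj}_k-1\ge\frac{kH(D-\ell)}{\ell H(D+2)-kDH}\ge\frac{D-\ell}{D+4}\cdot\frac{k}{\ell-k}.$$

Both leading factors are at least $1-3\ell/D\ge1-6\ell/d$. The run is bad.

In case (b), the first $k$ appended rows are top-ups, and they raise the targets above $H+2$. All other values stay below $H+1$. While the targets hold the first $k$ positions, each loses at most $w_k\|A\|_F^2\le1$ altogether. They therefore hold these positions to the end.

The targets have the $k$ largest totals, so $\mathrm{proj}_k=1$. Each target has lost at most $H+1$, and every other item at most $\ell H$. By (2), $\mathrm{cov}\le1/D\le2/d$. □

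### 3.3 The Hardness Gap

**Theorem 1: Tuning cannot improve the FD bounds unless P = NP.** Fix integers $k\ge1$ and $c\ge2$. The input is $\ell$ and an $n\times d$ integer matrix with $d=30\ell^c$, one nonzero entry per row, and entries bounded by a polynomial in $n$. It is NP-hard to distinguish the following cases.

- **Yes:** some $w\in W_\ell$ is good, and so is every vector of $W_\ell$ within distance $1/\mathrm{poly}(n)$ of it.
- **No:** every $w\in W_\ell$ is bad.

**Proof:** We first explain how to write linear functions of $w$ into the sketch.

*Ticks.* Store $m$ items using unit rows. A **tick** is a newcomer of mass 1 that is below all stored items. It is evicted at once, and the item in position $j$ loses $w_j$. All ticks can use the same coordinate.

Suppose that at most $T_0$ ticks are planned. Then every value is within $T_0$ of its total, whatever $w$ is. Before a tick, we add unit rows until the totals are in a prescribed order, more than $T_0$ apart, and above $T_0+1$. We can thus prescribe the ranking at every tick, for all $w$ at once, with polynomially many rows.

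*Sweeps.* A **sweep** consists of $m$ ticks using the cyclic shifts of one order. Every stored item loses $w_1+\dots+w_m$.

Reserve one stored item as a **sink**. Start a sweep with an item $X$ in position $i$ and the sink in position $j$, and exchange these two in the first tick only. Relative to all other items except the sink, $X$ gains $w_i-w_j$.

*The reduction.* Let $(V,E)$ be a graph with $V=\{1,\dots,|V|\}$. It is NP-hard to decide whether it has an independent set of a given size $\kappa\le|V|$. Put $z_v=\kappa(w_{k+v}-w_{k+v-1})$, and consider the affine functions

$$12-16z_v\quad(v\in V),\qquad 16(z_u+z_v)-20\quad(uv\in E).\tag{3}$$

Take $m=k(|V|+|E|+1)+1$. The stored items are the sink, $k$ targets, and $k$ **rivals** for each function in (3). Polynomially many sweeps, followed by top-ups, achieve the following for every $w$:

- The targets have equal values.
- The value of each rival minus that of a target equals the rival's function.
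- The sink is strictly above the targets.

Now flush with length $s=k(|E|+\kappa)$ and apply Lemma 3. At most $2\ell$ items have been used, and all lengths and entries are polynomial.

*Yes case.* Let $I$ be an independent set of size $\kappa$. Put $w_1=\dots=w_k=0$, and choose the following increments so that $z$ is the indicator of $I$. Then $w_{k+|V|}=1$, and we set the remaining weights to 1.

Exactly $|E|+\kappa$ functions in (3) are at most $-4$. They remain at most $-2$ if every weight moves by at most $1/(32\kappa)$. Lemmas 2(b) and 3(b) show that all vectors within an inverse polynomial distance of $w$ are good.

*No case.* Suppose there is no such set, and take any $w\in W_\ell$. Let $I$ be the set of vertices whose functions are at most 0. Let $e$ be the number of edges whose functions are positive.

An edge inside $I$ has $z_u+z_v\ge3/2$, so its function is positive. Deleting one endpoint of each such edge leaves an independent set. Hence $|I|-e\le\kappa-1$, and at most $|E|+\kappa-1$ functions are nonpositive.

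So at most $s-k$ rivals fail to be strictly above the targets. Each target has at least $m-s$ old items strictly above it. By Lemmas 2(a) and 3(a), the run is bad. □

**Interpretation:** The errors of rational weights on these streams can be computed in polynomial time. So for any fixed $\epsilon>0$, it is NP-hard to find weights with $\mathrm{cov}\le(1-\epsilon)/\ell$, or with $\mathrm{proj}_k\le1+(1-\epsilon)k/(\ell-k)$, even when good weights are promised. For $\epsilon=0$, the answer $w=(1,\dots,1)$ always works by (1).

**Comments:** Taking $c$ large shows that the best covariance error is NP-hard to approximate within a factor $d^{1-\epsilon}$. The exponent is tight. FD has $\|A^TA-B^TB\|_2\le\sum_{j\ge\ell}\sigma_j^2(A)$ by [5, Theorem 1.1], and every sketch of rank below $\ell$ has error at least $\sigma_\ell^2(A)$. So FD is always within a factor $d$.

### 3.4 A Sketch Can Run Programs on Its Own Weights

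Theorem 1 spreads a solution over many weights. We now show that a stream can also compute with the digits of a single weight.

A **program** has registers $x_1,\dots,x_r$ and inputs $\theta_1,\dots,\theta_p\in[0,1]$. It is a list of at most $T$ instructions of the forms

$$x_i\gets0,\quad x_i\gets-x_i,\quad x_j\gets x_j+x_i\ (j\ne i),\quad x_i\gets|x_i|,\quad x_i\gets x_i+\theta_j,\quad x_i\gets x_i+c,$$

where $c$ is an integer. Each register is cleared before its first use. The program has **bound** $K$, a positive integer, if the contents always stay in $[-K,K]$. For $\ell=r+p+3$, write

$$w(\theta)=(\underbrace{0,\dots,0}_{r},\theta_1,\dots,\theta_p,1,1,1).$$

**Lemma 4 Motivation:** An eviction subtracts the evicted value from the items of weight 1, and leaves the items of weight 0 alone. Since top-ups control the ranking, we can use evictions to copy, add and erase numbers.

**Lemma 4:** For each program there are an integer $Q=\mathrm{poly}(\ell,T,K)$, with $Q\ge K+10$, and a stream of $O(\ell T)$ integer rows on $\ell+1$ items, with the following property.

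Start with $m$ specified items stored, with arbitrary values in $[0,K]$. Let $0\le\theta_1\le\dots\le\theta_p\le1/Q$, and let $w\in W_\ell$ satisfy $\eta:=\|w-w(\theta)\|_\infty\le2^{-Q}$. At the end, each used register $i$ is represented by a specified stored item whose value is within $2^Q\eta$ of $\nu_i+x_i(\theta)$. The integer $\nu_i\le Q$ does not depend on $w$.

The mass of the stream plus the initial values is at most $Q$. The stream can be built in time polynomial in $\ell$, $T$ and $K$.

**Proof:** First let $w=w(\theta)$. We maintain $r$ register items and $p+2$ **fillers**. Each value is an integer **nominal** part, independent of $\theta$, plus a **residual**. Nominal parts start at 0. The residual of a register item is the content of that register.

We use at most $R=3T$ rounds. Put

$$Z=(R+1)K,\qquad g=2Z+3,\qquad L_t=(\ell g t)^2.$$

Residuals will stay in $[-Z,Z]$. In round $t$ we choose an order for the stored items and one newcomer. Except where stated below, the newcomer has mass $L_t$. Before feeding it, we top up the stored items so that consecutive nominal parts in the chosen order differ by $g$.

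These nominal parts lie in $[L_t-\ell g,L_t+\ell g]$. The required top-ups are nonnegative integers, because $L_t-L_{t-1}\ge2\ell g+Z+K$. By the four-square theorem, each takes at most four integer rows. The actual values follow the chosen order, with gaps of at least 3.

Register items go among the first $r$ positions unless stated otherwise, so they lose nothing. Fillers take the remaining positions. Recall that positions $m-1$, $m$ and $\ell$ have weight 1.

*Clearing, negating and adding.* Put the item of register $i$ last, and let the newcomer take over its role. Then $\delta=\nu_i+x_i$, where $\nu_i$ is the nominal part of the evicted item. In positions $m-1$ and $m$, we charge $\nu_i$ to the nominal part and $x_i$ to the residual. There are three choices:

- With the newcomer among the first $r$ positions, we get $x_i\gets0$.
- With the newcomer in position $m$, we get $x_i\gets-x_i$.
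- With the newcomer in position $m$ and register $j$ in position $m-1$, we get $(x_i,x_j)\gets(-x_i,x_j-x_i)$. Preceded by a negation of $x_i$, this gives $x_j\gets x_j+x_i$.

*Reading a weight.* Put register $i$ in position $r+j$, and put the newcomer last with mass 1. This gives $x_i\gets x_i-\theta_j$. Surrounding it with two negations gives the required instruction.

*Absolute value.* Give register $i$ the nominal part $L_t$, equal to the mass of the newcomer, and place all other items above these two. One of the two is evicted, and $\delta=L_t+\min(x_i,0)$. The other is left with value $|x_i|$. For the filler in position $m-1$, charge $L_t$ to the nominal part.

Regard the survivor as register $i$, with nominal part 0. We do not know which coordinate it is. However, it will be last in the next round without any top-up, so a negation round replaces it by a known item. A second negation gives $x_i\gets|x_i|$.

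*Constants.* Adding $c$ needs no rows. We just decrease the nominal part by $c$.

Always $\delta\le2L_R$. If $Q\ge2L_R$, a filler in a position of weight $\theta_j$ loses at most 1. So the residual of a filler changes by at most $K$ per round, and the bound $Z$ holds. Among $\ell+1$ coordinates, there is always one that is certainly not stored and can serve as the newcomer.

Now take a general $w$. Compare its run with the run of $w(\theta)$ from the same initial values. Let $e_t$ be the largest difference between corresponding values after round $t$.

If $e_t\le1$, the next ranking is the same in both runs, except possibly for the lowest pair in an absolute value round. There we match the two maxima and the two minima, which also differ by at most $e_t$. Hence

$$e_{t+1}\le2e_t+2L_R\eta,\qquad\text{so}\qquad e_t\le2^{R+1}L_R\,\eta.$$

A sufficiently large polynomial $Q$ makes this at most $2^Q\eta\le1$ and meets all the other requirements. □

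**Theorem 2: Programmable errors.** Let a program with $r\ge2$ registers compute $f(\theta)$ in its first register. Let $\ell=r+p+3$ and $d\ge30\ell$. There are $Q=\mathrm{poly}(\ell,T,K)$ and two integer matrices $A^+,A^-$, with $d$ columns, $O(\ell(T+d))$ rows and entries bounded by $\mathrm{poly}(Q,d)$, such that:

1. If $0\le\theta_1\le\dots\le\theta_p\le1/Q$ and $f(\theta)\ge3$, every $w\in W_\ell$ sufficiently close to $w(\theta)$ is good on $A^+$ and bad on $A^-$. If instead $f(\theta)\le-3$, the roles are reversed.
2. Every online policy, and in particular every $w\in W_\ell$, is bad on at least one of the two matrices.

**Proof:** Add an instruction that clears the second register. Store $m$ items using unit rows, and apply Lemma 4. Let $U^+$ and $U^-$ be the final items of the first two registers. Top up both to nominal part $3Q$, and flush with length $m-1$. Obtain $A^\pm$ from Lemma 3 with target $U^\pm$.

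The two streams agree until the end of the flush, where at most one old item survives. Lemma 3(a) gives the second claim.

If $f(\theta)\ge3$ and $w$ is close enough to $w(\theta)$, then $U^+$ is at least 2 above every other old item. Also $w_1$ is as small as we like. So $w$ is good on $A^+$ by Lemmas 2(b) and 3(b), and it is bad on $A^-$ by the second claim. The other sign is symmetric. □

## 4. TUNING SMALL SKETCHES AND SIGMOID WEIGHTS

We read digits with the tent map $\Phi(x)=1-|2x-1|$. One application takes two registers and seven instructions. For an integer $q\ge0$, define

$$\xi_i(\theta)=2\,\Phi^{q+2(i-1)}(\theta)-1,\qquad i=1,\dots,N,$$

where the exponent denotes iteration.

**Property 1:** For every interval $J_j=[(j-1)2^{-q},j2^{-q}]\subseteq[0,1]$ and every $b\in\{\pm1\}^N$, some $\theta\in J_j$ satisfies $b_i\xi_i(\theta)\ge1/2$ for all $i$.

**Proof:** The map $\Phi^2$ sends each of $[0,1/4]$ and $[3/4,1]$ onto $[0,1]$. The map $\Phi^q$ sends $J_j$ onto $[0,1]$. Choose preimages backwards, starting from $i=N$. □

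### 4.1 Time Complexity

**Theorem 3: Hardness at fixed size.** Fix $\ell\ge10$, $d\ge30\ell$ and a rich family $\mathcal W$. Given an integer matrix with $d$ columns, written in binary, it is NP-hard to distinguish the following cases.

- **Yes:** some $w\in\mathcal W$ is good.
- **No:** every $w\in W_\ell$ is bad.

**Proof:** We reduce from 3SAT.

*The program.* Give the two literals of variable $i$ the scores $\xi_i(\theta)$ and $-\xi_i(\theta)$. Let $\psi(x)=x+|x|$, and define

$$P(\theta)=\sum_{\text{clauses}}\psi\Big(1-\sum_{\text{literals of the clause}}\psi(\text{score})\Big).$$

If the formula is satisfiable, Property 1 gives $\theta^*\le2^{-q}$ with $P(\theta^*)=0$. If it is not, then for any $\theta$, set variable $i$ true exactly when $\xi_i(\theta)>0$. Some clause is false, and all its scores are nonpositive. So $P(\theta)\ge2$ for every $\theta$.

A program of polynomial length and bound computes $P$ with four registers. They hold the current score, a temporary value, the inner sum and the outer sum. Apply Lemma 4 with sketch size $\ell-2$, $p=1$ and $r=\ell-6\ge4$. Since $Q$ is polynomial in $q$ and the size of the formula, a logarithmic $q$ gives $2^{-q}\le1/(4Q)$.

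*The guard.* We must also defeat the weights to which Lemma 4 does not apply. For $w\in W_\ell$, put

$$\theta=w_{\ell-3},\qquad\gamma=1-w_{\ell-2}+w_{\ell-4},\qquad\mu=4^{-Q}.$$

By monotonicity, $w$ is within $\gamma$ of $(0,\dots,0,\theta,1,1,1)$ in every coordinate.

Store $m$ items, including a target $U$ and a guard $G$. Perform two ticks with prescribed orders, as in Theorem 1:

- The first has mass 1, with $U$ in position $\ell-4$ and $G$ in position $\ell-2$.
- The second has mass $\mu$, with $U$ in position $\ell-3$ and $G$ in position 1.

All values are now $O(\ell)$, and we take the bound $K$ of the program to exceed them. Top up $U$ to total $10Q$ and $G$ to total $10Q+1-\mu/(2Q)$. Their values satisfy

$$U-G=\frac{\mu}{2Q}-\gamma-\mu(\theta-w_1).\tag{4}$$

Next feed the stream of Lemma 4, using the other $\ell-3$ stored items as its initial items. Throughout this stream, $U$ and $G$ hold the first two positions. So the other items evolve under $(w_3,\dots,w_\ell)$. Let $V$ be the item assigned to the output register, and top it up to nominal part $10Q-1$.

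Suppose that (4) is nonnegative. Then $\gamma\le\mu/(2Q)$. Since $w_1\le\gamma$, we also get $\theta\le1/Q$. Thus Lemma 4 applies, with error at most $2^{-Q}$. The item $U$ has lost at most $\gamma(1+Q)+\mu\theta\le2\mu$. Consequently

$$|(V-U)-(P(\theta)-1)|\le1/4.\tag{5}$$

Multiply all rows so far by $4Q\cdot2^Q$. All masses become integers, and a gap of $\mu/(8Q)$ becomes at least 2. Top-ups can be split into polynomially many integer rows, since every power of two is a sum of at most two squares. Finish with a flush of length $m-1$ and Lemma 3 with target $U$. The matrix has polynomial bit length.

*No case.* If (4) is negative, $G$ stays strictly above $U$ by Lemma 1. Otherwise (5) and $P\ge2$ put $V$ strictly above $U$. Either way the flush evicts $U$, and the run is bad.

*Yes case.* By richness, take $w\in\mathcal W$ sufficiently close to $(0,\dots,0,\theta^*,1,1,1)$. Since $\theta^*\le1/(4Q)$, the gap (4) is at least $\mu/(8Q)$. It persists by Lemma 1. Continuity of $P$ and (5) give $U-V\ge1/2$, and all remaining values are at most $Q$.

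After scaling, $U$ is therefore at least 2 above every other old item. Since $w_1$ can be arbitrarily small, Lemmas 2(b) and 3(b) show that the run is good. □

### 4.2 Sample Complexity

A **learner** receives independent $n\times d$ training matrices from an unknown distribution. It outputs weights or an online policy, which is tested on a fresh matrix. The learner may be randomized, and its running time is unrestricted.

**Theorem 4: Linear sample complexity.** There are absolute constants $c,C>0$ such that the following holds for $\ell\ge10$, $d\ge30\ell$ and $n\ge C\ell d$.

1. For every learner using at most $cn$ training matrices, there is a distribution on which its expected covariance error is at least $1/(3\ell)$, although one $w\in W_\ell$ is good on the entire support. The matrices have integer entries bounded by $\mathrm{poly}(n)$.
2. If the learner uses at most $cn/\ell$ matrices, the good $w$ can be taken from any prescribed rich family.
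3. Conversely, for fixed $\ell$ and $d$ and any distribution on nonzero matrices, $O(n/\epsilon^2)$ training matrices suffice to find $w\in W_\ell$ whose expected covariance error is within $\epsilon$ of the best, with probability at least $0.99$.

**Proof:** For the first claim, take $r=2$ and $p=\ell-5$. For each $j\le p$ and $i\le N$, apply Theorem 2 to $f(\theta)=8\xi_i(\theta_j)$, obtaining matrices $A^\pm_{ji}$. These programs have length $O(q+N)$ and bound 8, so they can share one $Q$.

We can choose $N=\Theta(n/\ell)$ and $q=O(\log n)$ so that $p2^{-q}\le1/Q$ and every matrix has at most $n$ rows. Pad with zero rows, which change nothing.

For $b\in\{\pm1\}^{p\times N}$, let $\mathcal D_b$ choose $(j,i)$ uniformly and return $A^{b_{ji}}_{ji}$. By Property 1, choose $\theta_j\in J_j$ with $8b_{ji}\xi_i(\theta_j)\ge4$ for all $i$. These numbers are nondecreasing in $j$ and at most $1/Q$. So $w(\theta)$, and every vector sufficiently close to it, is good on the support of $\mathcal D_b$.

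Now choose $b$ uniformly, and give the learner at most $pN/6$ samples. With probability at least $5/6$, the test index $(j,i)$ did not occur in training. In that case $b_{ji}$ is uniform and independent of the learner's output. That output is bad on at least one of $A^\pm_{ji}$. Its expected covariance error is therefore at least

$$\frac56\cdot\frac12\cdot\Big(1-\frac{6\ell}{d}\Big)\frac1\ell\ge\frac1{3\ell}.$$

Some fixed $b$ attains this bound, and $pN=\Omega(n)$.

For the second claim, use the same argument with $p=1$ and $r=\ell-4$. Then $w(\theta)\in S_\ell$, and a rich family contains vectors arbitrarily close to it.

For the third claim, we use three published facts.

- The projection to $\mathbb R^\ell$ of the zero set of a polynomial of degree $\Delta\ge2$ in $\ell+u$ variables is a Boolean combination of sign conditions on $\Delta^{O(\ell u)}$ polynomials of degree $\Delta^{O(u)}$ [15].
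- Any $J\ge\ell$ polynomials of degree at most $\Delta$ in $\ell$ variables have at most $(8e\Delta J/\ell)^\ell$ sign patterns [16].
- For a class of $[0,1]$-valued functions of pseudo-dimension $v$, a sample of size $O(v/\epsilon^2)$ estimates all expectations within $\epsilon$, with probability at least $0.99$ [17].

Fix $\ell$ and $d$. One step of Algorithm 1, including its tie rule, is a semialgebraic function of $(C,a,w)$. Every semialgebraic set is a projection of the zero set of one polynomial. Apply this to each step, and to the final inequality $\mathrm{cov}>t$, and add the squares of the resulting polynomials.

For fixed $A$ and $t$, the set $\{w\in W_\ell:\mathrm{cov}>t\}$ is thus a projection as in the first fact, with $\Delta=O(1)$ and $u=O(n)$. By the second fact, any $v$ such sets have at most $(v2^{O(n)})^\ell$ membership patterns. If all $2^v$ patterns occur, then $v=O(n)$.

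So the pseudo-dimension is $O(n)$. Since $\mathrm{cov}\in[0,1]$, the third fact shows that approximately minimizing the training error succeeds. □

**Interpretation:** The $\ell$ discrete $\alpha$-FD rules can be compared using $O(\epsilon^{-2}\log\ell)$ matrices, regardless of $n$. Once we interpolate between two neighbouring rules, the number of matrices needed grows linearly in $n$.

## 5. DISCUSSION

These are worst-case results for a given row order. They do not contradict the experiments of [1], and they do not address randomly permuted rows. We have not treated nonmonotone weights or the additional percentile parameters of [1]. The lower bounds concern GFD, not arbitrary sketching algorithms.

Precision plays different roles in the theorems. The good weights in Theorem 1 fill a neighbourhood of inverse polynomial radius, so a polynomially fine grid is already hard to search. In Theorems 3 and 4, the good weights need many digits and the good sigmoids are very steep. A coarse grid on a few parameters can be searched and learned efficiently. The price is that it may contain only bad weights when good ones exist.

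## 6. CONCLUSIONS

For nondecreasing weights and shrinkage by the smallest squared singular value, we have answered the parameter selection question of [1] negatively in the worst case. Unless P = NP, efficient tuning cannot guarantee a constant-factor improvement on either FD bound, even when nearly perfect weights exist. Hardness persists for one weight in a sketch of ten rows, given entries of polynomial bit length. For fixed $\ell\ge10$, $d\ge30\ell$ and small constant accuracy, learning the weights takes $\Theta(n)$ training matrices.
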